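# Larger shrinkage bounds for minimax Stein estimates under weaker conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be spherically symmetric about $\theta\in\mathbb R^p$, $p\ge3$, with $E\|X-\theta\|^{2}$ and $E\|X-\theta\|^{-2}$ finite, and let the loss be quadratic. When $X$ is the projection of a spherical vector in $\mathbb R^{p+k}$, Fourdrinier and Strawderman gave a range of constants $a$ for which $X+ag(X)$ dominates $X$. We weaken their superharmonicity assumption and obtain a range that is strictly larger whenever the radius of that vector is not constant. For $p\ge4$ and each distribution, we also find the exact range when superharmonicity is kept and their monotonicity assumption is deleted. For $p=4$ this is the exact range in their theorem.

For $p\ge4$, the enlarged bound holds for Baranchik estimators with any non-decreasing shrinkage function $0\le r\le1$. Neither concavity of $r$ nor monotonicity of $r(t)/t$ is needed. For $p=3$ and $k\ge1$ we give the sharp constant of the projection class. Finally, for $p=3,4$, all these Baranchik estimators are minimax as soon as the James–Stein estimator with the same constant is. For every $p\ge5$ there is a distribution for which this implication fails.

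*AMS subject classifications:* primary 62C20; secondary 62H12

*Keywords:* Minimax estimators; Baranchik estimators; Quadratic loss; Spherically symmetric distributions; Superharmonic functions

## 1. Introduction

Let $p\ge3$, let $k\ge0$ be real, and put $n=p+k$. We observe
$$X=\theta+R\sqrt B\,\omega ,\tag{1}$$
where $R>0$, $B\sim\mathrm{Beta}(p/2,k/2)$ and $\omega$ are independent, and $\omega$ is uniform on the unit sphere of $\mathbb R^p$. For $k=0$ we set $B=1$. Throughout, $E[R^2]$ and $E[R^{-2}]$ are finite. We write $\mathcal P_k$ for this class of distributions.

For integer $k$, (1) is the projection of a spherical vector of radius $R$ in $\mathbb R^{p+k}$. Subject to the moment conditions, $\mathcal P_0$ consists of all spherically symmetric distributions and $\mathcal P_2$ of the unimodal ones. Scale mixtures of normals belong to every $\mathcal P_k$.

Under the loss $\|\delta-\theta\|^2$, the estimator $X$ is minimax with constant risk. We denote by $\Delta(\theta)$ the risk of a competitor minus the risk of $X$. The competitors are the estimators $X+ag(X)$, and in particular the Baranchik [2] estimators
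$$\delta_{b,r}(X)=\Big(1-b\,\frac{r(\|X\|^2)}{\|X\|^2}\Big)X,\qquad r\in\mathcal R .\tag{2}$$
Here $\mathcal R$ is the set of all non-decreasing functions from $[0,\infty)$ to $[0,1]$. The James–Stein estimator is $\delta_{b,1}$.

Building on Brandwein and Strawderman [8], Fourdrinier and Strawderman [10, Theorem 2.1] proved the following for integer $k\ge1$. Suppose that $\frac12\|g\|^2\le h\le-\operatorname{div}g$, that $h$ is superharmonic, and that $R^2E_\theta[h(X)\mid R]$ is non-decreasing in $R$. Then $X+ag(X)$ dominates $X$ for
$$0<a<\frac{p-2+k}{(p+k)(p-2)}\,\frac1{E_0[\|X\|^{-2}]}=\frac1{nE[R^{-2}]}.\tag{3}$$

Theorem 2.1 below replaces superharmonicity by a weaker inequality between two means, and replaces the bound (3) by a constant $A_k$. This constant is at least $u_k^2/n$, where $u_k$ is the unique positive root of
$$E\Big[\Big(1-\frac{u^2}{R^2}\Big)\Big\{1+\frac2{n-2}\Big(1-\frac{u^{n-2}}{R^{n-2}}\Big)_+\Big\}\Big]=0.\tag{4}$$
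Already $u_k^2/n$ exceeds the bound (3) unless $R$ is constant. Other bounds are known under shape restrictions on the density, due to Berger [3], Bock [4], and Brandwein, Ralescu and Strawderman [6]. Corollary 2.1 shows that $A_0$ is at least as large as these.

Xu and Izmirlian [13] considered deleting the monotonicity assumption of [8] while keeping superharmonicity, and stated a sufficient bound in terms of three moments. Theorem 2.2 gives the necessary and sufficient bound for that problem when $p\ge4$.

For the estimators (2), the classical bounds come with an extra condition on $r$. The results for normal mixtures [12], unimodal distributions [7] and general spherical distributions [5] require $r(t)/t$ to be non-increasing, and those of [8,10] require $r$ to be concave. Berger's bound needs no extra condition, but it can be much smaller; see the survey [9, Section 3.2]. We remove the extra condition for $p\ge4$, with our larger bound.

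For $p=3,4$ we prove that, for each distribution, the whole class (2) has the same minimax range of $b$ as the James–Stein estimator. This leads to sharp constants for $p=3$ and $k\ge1$. In the unimodal case, the coefficient of $1/E_0[\|X\|^{-2}]$ is about $0.974$, compared with $0.75$ in [7] and $0.93$ in [11]. For the James–Stein estimator under the uniform distribution on a ball, a necessary and sufficient condition already appears in [11].

Section 2 treats general $g$, and Section 3 treats Baranchik estimators. Section 4 gives a numerical comparison and the counterexample for $p\ge5$. Section 5 concludes, and three lemmas are proved in the Appendix.

## 2. Domination results for general estimators

Let $E^k_{u,\theta}$ denote expectation in (1) given $R=u$. Thus $E^0_{u,\theta}$ is the mean over a sphere and $E^2_{u,\theta}$ is the mean over a ball. For $k>0$, the corresponding density is proportional to $(u^2-\|x-\theta\|^2)^{k/2-1}$ on the ball.

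The product of independent $\mathrm{Beta}(p/2,k/2)$ and $\mathrm{Beta}(n/2,1)$ variables is $\mathrm{Beta}(p/2,k/2+1)$. Hence, for $\varphi\ge0$,
$$E^{k+2}_{u,\theta}[\varphi]=nu^{-n}\int_0^us^{n-1}E^k_{s,\theta}[\varphi]\,ds.\tag{5}$$

Put $V=\|X-\theta\|$, and define a finite measure $Q_\theta$, spherically symmetric about $\theta$, by
$$Q_\theta[\varphi]=E\Big[\frac{V^2}p\,E^2_{V,\theta}[\varphi]\Big]=E\Big[\frac{R^2}n\,E^{k+2}_{R,\theta}[\varphi]\Big].\tag{6}$$
To check the second equality for $k>0$, fix $R=u$. The first measure then has mass $u^2/n$. Its density at distance $t$ from $\theta$ is proportional to $E[V^{2-p}1_{\{V>t\}}]$, and so to $(u^2-t^2)_+^{k/2}$.

Let $g$ be weakly differentiable, with $E_\theta\|g\|^2<\infty$ and $\operatorname{div}g$ of constant sign. The divergence theorem, applied conditionally on $V$, gives the identity used in [3,8,10]:
$$E_\theta[(X-\theta)'g(X)]=Q_\theta[\operatorname{div}g].\tag{7}$$
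If $X$ has no density, the values of $g$ on spheres are understood to be its traces. Inequalities involving $\operatorname{div}g$ are required only almost everywhere.

Let $F(t)=E[R^{2-n}1_{\{R>t\}}]$. Let $\mathcal M$ be the set of non-increasing right-continuous functions $M$ on $(0,\infty)$ with $0\le M\le F$. Define
$$A_k=\sup_{M\in\mathcal M}\ \inf_{t>0:\,P(R>t)>0}\ \frac{\frac1nt^{n-2}M(t)+\int_t^\infty s^{n-3}\{F(s)-\frac2nM(s)\}\,ds}{E[R^{-2}1_{\{R>t\}}]}.\tag{8}$$
The numerator is at most $1/n+1/(n-2)$, so $A_k$ is finite. Each choice of $M$ gives a lower bound for it.

**Theorem 2.1.** *Let $X$ be as in (1), and let $g$ be weakly differentiable with $E_\theta\|g\|^2<\infty$ for all $\theta$. Suppose that there is a Borel function $h$ such that, for all $\theta$:*

(a) $\frac12\|g\|^2\le h\le-\operatorname{div}g$;

(b) $E^k_{u,\theta}[h]\le E^{k+2}_{u,\theta}[-\operatorname{div}g]$ *for all $u>0$;*

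(c) $u^2E^k_{u,\theta}[h]$ *is non-decreasing in $u$.*

*Then, for $a>0$, the estimator $X+ag(X)$ satisfies*
$$\Delta(\theta)\le a(a-A_k)\,E_\theta\|g(X)\|^2 .$$
*It is therefore minimax for $0<a\le A_k$, and it dominates $X$ for $0<a<A_k$ unless $g=0$ a.e. Moreover,*
$$A_k\ \ge\ \frac{u_k^2}n\ \ge\ \frac1{nE[R^{-2}]},\tag{9}$$
*and the second inequality is strict unless $R$ is constant.*

If (a) holds with a superharmonic $h$, then (b) holds by Lemma A.1. So the theorem contains Theorem 2.1 of [10].

**Proof.** Fix $\theta$, and put $w(u)=u^2E^k_{u,\theta}[h]$ and $j(u)=E^k_{u,\theta}[-\operatorname{div}g]$. Take $M\in\mathcal M$, and let $\mu$ be the measure with $\mu(t,\infty)=M(t)$. By (5)–(7) and Tonelli's theorem,
$$
\begin{aligned}
-E_\theta[(X-\theta)'g]&=\int_0^\infty s^{n-1}j(s)F(s)\,ds\\
&=\int\frac{u^n}nE^{k+2}_{u,\theta}[-\operatorname{div}g]\,\mu(du)+\int_0^\infty s^{n-1}j(s)\{F(s)-M(s)\}\,ds.
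\end{aligned}
$$
Apply (b) to the first term and (a) to the second. The sum is then at least $\int w\,d\Lambda$, where
$$\Lambda(ds)=\frac{s^{n-2}}n\,\mu(ds)+s^{n-3}\{F(s)-M(s)\}\,ds.\tag{10}$$

Let $\nu(ds)=s^{-2}P(R\in ds)$, so that $\int w\,d\nu=E_\theta[h]$. Integration by parts shows that the ratio in (8) is $\Lambda(t,\infty)/\nu(t,\infty)$. Let $a_M$ be its infimum over $t$. Then $\Lambda(I)\ge a_M\nu(I)$ for every open upper half-line $I$, and by passing to limits for every closed one. By (c), the sets $\{w>y\}$ are upper half-lines. Integrating over $y>0$ gives
$$-E_\theta[(X-\theta)'g]\ge a_ME_\theta[h]\ge\tfrac12a_ME_\theta\|g\|^2 .$$
Since $\Delta(\theta)=a^2E_\theta\|g\|^2+2aE_\theta[(X-\theta)'g]$, the risk bound follows on taking the supremum over $M$.

We turn to (9). The left side of (4) is continuous and strictly decreasing in $u$. It is positive at $0$ and tends to $-\infty$, so $u_k$ is well defined. At $u^2=1/E[R^{-2}]$ it equals
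$$\frac2{n-2}\,E\Big[\Big(1-\frac{u^2}{R^2}\Big)\Big(1-\frac{u^{n-2}}{R^{n-2}}\Big)1_{\{R>u\}}\Big].$$
This is zero if $R$ is constant and positive otherwise, which proves the assertions about the second inequality.

For the first inequality, choose
$$M(t)=F(t)\quad(t<u_k),\qquad M(t)=u_k^2E[R^{-n}1_{\{R>t\}}]\quad(t\ge u_k).$$
This function belongs to $\mathcal M$. Write $y=u_k/R$, and let $\epsilon_s$ be the unit mass at $s$. By (10), the signed measure $\Lambda-(u_k^2/n)\nu$ is the expectation of
$$
\begin{cases}
\dfrac{1-y^2}n\,\epsilon_R, & R\le u_k,\\[2mm]
(1-y^2)\Big\{\dfrac{y^{n-2}}n\,\epsilon_{u_k}+R^{2-n}s^{n-3}1_{(u_k,R)}(s)\,ds\Big\}, & R>u_k .
\end{cases}
$$
It is non-positive on $(0,u_k)$ and non-negative on $[u_k,\infty)$. Its total mass is $1/n$ times the left side of (4) at $u_k$, which is zero. All its upper tails are therefore non-negative, and $a_M\ge u_k^2/n$. □

The choice $M=F$ uses (b) alone and gives exactly (3). The gain comes from dividing the cross term between (a) and (b). Other divisions give the three bounds of [3,4,6].

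**Corollary 2.1.** *Suppose that $X$ has density $f(\|x-\theta\|^2)$. Put $\bar f(t)=\frac12\int_t^\infty f$, and consider $f/\bar f$ on $\{\bar f>0\}$.*

1. *If $\bar f\ge cf$, then $A_0\ge c$.*
2. *If $f/\bar f$ is non-increasing, then $A_0\ge1/\{(p-2)E_0[\|X\|^{-2}]\}$.*
3. *If $f/\bar f$ is non-decreasing, then $A_0\ge E_0[\|X\|^2]/p$.*

**Proof.** Let $\sigma$ be the area of the unit sphere. With $k=0$ we have $F(s)=\sigma\bar f(s^2)$ and $\nu(ds)=\sigma s^{p-3}f(s^2)\,ds$. For $M=0$, the ratio in (8) is
$$\int_t^\infty s^{p-3}\bar f(s^2)\,ds\Big/\int_t^\infty s^{p-3}f(s^2)\,ds.$$
This proves part 1. In part 2 the ratio is non-decreasing in $t$, and its value at $t=0$ is the stated constant.

For part 3, put $a=E[R^2]/p$ and
$$\psi(s)=\bar f(s^2)-af(s^2),\qquad\bar\psi(s)=ps^{-p}\int_0^sv^{p-1}\psi(v)\,dv .$$
The function $\psi$ is positive and non-increasing on an initial interval, possibly empty, and is non-positive afterwards. Also $\int_0^\infty v^{p-1}\psi(v)\,dv=0$. Hence $\bar\psi\ge\max(\psi,0)$, and $s\bar\psi'=p(\psi-\bar\psi)\le0$.

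Differentiation shows that
$$\sigma s^p\{\bar f(s^2)-\bar\psi(s)\}=E[(pa-R^2)1_{\{R\le s\}}],$$
and the right side is non-negative. Thus $M=\sigma\bar\psi$ belongs to $\mathcal M$. For this $M$, the measure (10) has density $\sigma s^{p-3}\{\bar f(s^2)-\psi(s)\}$, so $\Lambda=a\nu$. □

If superharmonicity is kept, Condition (c) can be deleted and the best constant can be identified. Put $\Gamma_t(x)=\max(\|x\|,t)^{2-p}$ and
$$a^*=\inf_{t>0}\frac{Q_0[\Gamma_t]}{E_0[\Gamma_t]}.$$

**Theorem 2.2.** *Let $p\ge4$, let $X$ be as in (1), and let $a>0$. Consider all weakly differentiable $g$ with $E_\theta\|g\|^2<\infty$ for all $\theta$ that satisfy (a) with a superharmonic $h$. The estimators $X+ag(X)$ are all minimax if and only if $a\le a^*$.*

*For $p=4$, Condition (c) holds automatically for these $h$. Hence $a^*$ is then the best possible bound under the hypotheses of [10, Theorem 2.1], for each distribution.*

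**Proof.** We use two classical facts [1]. The mean of $\|x-y\|^{2-p}$ over the sphere $\|x-\theta\|=v$ is $\max(v,\|y-\theta\|)^{2-p}$. Every non-negative superharmonic function on $\mathbb R^p$ is an increasing limit of potentials $\int\|x-y\|^{2-p}\lambda(dy)$ with $\lambda\ge0$.

Let $a\le a^*$. By the first fact, $aE_\theta[h]\le Q_\theta[h]$ when $h(x)=\|x-y\|^{2-p}$; the case $y=\theta$ follows by letting $t\downarrow0$. By the second fact, the inequality holds for every non-negative superharmonic $h$. Then (a) and (7) give $\Delta(\theta)\le0$.

For the converse, fix $t>0$ and put
$$m(s)=s^{1-p}\int_0^sv^{p-1}\max(v,t)^{2-p}\,dv.$$
Then $m(s)=O(\min(s,s^{3-p}))$. Since $p\ge4$, there is $\varepsilon>0$ with $\varepsilon m(\|x\|)^2\le\Gamma_t(x)$ for all $x$. Let
$$\tau(x)=\frac{(-x_2,x_1,0,\dots,0)}{\sqrt{x_1^2+x_2^2}},$$
with $\tau=0$ where $x_1=x_2=0$. This field is weakly differentiable, divergence free and orthogonal to $x$. Set
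$$g(x)=-\varepsilon m(\|x\|)\frac x{\|x\|}+\big\{2\varepsilon\Gamma_t(x)-\varepsilon^2m(\|x\|)^2\big\}^{1/2}\tau(x).$$
The field $g$ is bounded and weakly differentiable. Off the subspace $x_1=x_2=0$, which has probability zero, it satisfies $\frac12\|g\|^2=\varepsilon\Gamma_t=-\operatorname{div}g$. So (a) holds with the superharmonic function $h=\varepsilon\Gamma_t$. By (7),
$$\Delta(0)=2a\varepsilon\{aE_0[\Gamma_t]-Q_0[\Gamma_t]\}.$$
If $a>a^*$, this is positive for some $t$.

Finally, let $p=4$. Then $u^2E^0_{u,\theta}\|X-y\|^{-2}=\min(1,u^2/\|y-\theta\|^2)$ is non-decreasing in $u$. Mixtures and increasing limits give (c) for $k=0$, and Lemma A.1 gives it for all $k$. □

## 3. Extension of the minimax bounds to all Baranchik estimators

Write $W=\|X\|^2$, $\rho=\|\theta\|$ and
$$Y=2(X-\theta)'X=W+V^2-\rho^2 .$$
Suppose that $E_\theta[1/W]<\infty$. Then $|Y|/W\le2V/\sqrt W$ is integrable. Since $r^2\le r$, the estimator (2) with $b>0$ satisfies
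$$\Delta(\theta)=E_\theta\Big[\frac{b^2r(W)^2-b\,r(W)Y}W\Big]\le-b\,E_\theta\Big[r(W)\frac{Y-b}W\Big],\tag{11}$$
with equality if $r$ takes only the values $0$ and $1$. For Lipschitz $r\in\mathcal R$, identity (7) gives
$$E_\theta[r(W)Y/W]=2Q_\theta[(p-2)r(W)/W+2r'(W)]\ge2(p-2)Q_\theta[r(W)/W],\tag{12}$$
with equality for $r=1$.

If $\delta_{b_0,r}$ is minimax and $0<b<b_0$, then $\delta_{b,r}$ has $\Delta(\theta)\le b(b-b_0)E_\theta[r(W)^2/W]$. So each minimaxity statement below gives domination of $X$ in the interior of its range, unless $r\equiv0$.

For $c\ge0$ let
$$K_c(v,\rho)=E^0_{v,\theta}[W^{-1}1_{\{W>c^2\}}].$$
This is symmetric in $v$ and $\rho$. For $p\ge4$ the function $\|x\|^{-2}$ is superharmonic, so $K_0$ is non-increasing in each argument and
$$K_0(v,\rho)\le\max(v,\rho)^{-2},\tag{13}$$
with equality when $p=4$.

Given $V=v$, and for $\rho>0$, the variable $W$ has a density $q$ on $((v-\rho)^2,(v+\rho)^2)$, with
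$$q(w)\propto\{4v^2\rho^2-(w-v^2-\rho^2)^2\}^{(p-3)/2}=\big[\{v^2-(\sqrt w-\rho)^2\}\{(\sqrt w+\rho)^2-v^2\}\big]^{(p-3)/2}.\tag{14}$$

**Theorem 3.1.** *Let $p\ge4$ and let $X$ be as in (1). For every $r\in\mathcal R$, the estimator $\delta_{b,r}$ is minimax when $0<b\le2(p-2)A_k$. This range contains*
$$0<b\le2\,\frac{p-2+k}{p+k}\,\frac1{E_0[1/W]},$$
*and is strictly larger unless $R$ is constant.*

**Proof.** By (13), $E_\theta[1/W]\le E_0[1/W]<\infty$. First let $r$ be Lipschitz, and take
$$g(x)=-2(p-2)\frac{r(\|x\|^2)}{\|x\|^2}\,x,\qquad h(x)=2(p-2)^2\frac{r(\|x\|^2)}{\|x\|^2}.$$
Condition (a) holds because $r^2\le r$ and $r'\ge0$. Lemma A.2 gives (b) and (c) for $k=0$, and Lemma A.1 extends them to every $k$. Theorem 2.1 applies with $b=2(p-2)a$.

Every $r\in\mathcal R$ is a pointwise limit of Lipschitz members of $\mathcal R$. To see this, interpolate $r$ linearly at the first $j$ points of a countable dense set containing $0$ and the discontinuities of $r$, and extend by constants. Dominated convergence in (11) completes the proof. □

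In dimensions three and four we can give the exact range for each distribution. Let
$$b^*=2(p-2)\inf_\theta\frac{Q_\theta[1/W]}{E_\theta[1/W]}.$$
The numerator is finite: the mean of $\|x\|^{-2}$ over a ball of given radius is largest for the ball centered at $0$, so $Q_\theta[1/W]\le1/(p-2)$. The ratio is taken to be zero when its denominator is infinite.

**Theorem 3.2.** *Let $p\in\{3,4\}$, let $X$ have any distribution in $\mathcal P_0$, and let $b>0$. The following are equivalent:*

1. *$b\le b^*$;*
2. *the James–Stein estimator $\delta_{b,1}$ is minimax;*
3. *$\delta_{b,r}$ is minimax for every $r\in\mathcal R$.*

**Proof.** If $E_\theta[1/W]=\infty$ for some $\theta$, then $\delta_{b,1}$ has infinite risk there, and all three statements fail. Otherwise, statements 1 and 2 are equivalent by (11) and (12), and 3 implies 2.

Assume statement 1. Fix $\theta$, and put
$$\Psi(c)=E_\theta\Big[1_{\{W>c^2\}}\frac{Y-b}W\Big].$$
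We have $\Psi(0)\ge0$, and we show that $\Psi(c)\ge0$ for every $c>0$.

Suppose first that $c\le\rho$. Approximating the indicator from below in (12) gives
$$\Psi(c)\ge2(p-2)Q_\theta[W^{-1}1_{\{W>c^2\}}]-bE_\theta[W^{-1}1_{\{W>c^2\}}].$$
Both $Q_\theta$ and the distribution of $X$ are mixtures of uniform distributions on spheres about $\theta$. By Lemma A.3, there is a measure $\lambda\ge0$ for which the right side equals
$$\int\big\{2(p-2)Q_{\ell e}[1/W]-bE_{\ell e}[1/W]\big\}\,\lambda(d\ell),$$
where $e$ is a unit vector. The integrand is non-negative because $b\le b^*$.

Now suppose that $c>\rho$. We claim that $E_\theta[Y\mid W=w]$ is non-decreasing on $w>\rho^2$. If $\rho=0$, this is clear from $Y=2W$.

If $\rho>0$, both $(\sqrt w-\rho)^2$ and $(\sqrt w+\rho)^2$ increase with $w$ on that range. Also, $z\mapsto z^{(p-3)/2}1_{\{z>0\}}$ is log-concave. Each of the two factors in the last expression of (14) therefore has monotone likelihood ratio in $(v^2,w)$, and so does their product. Hence the conditional distribution of $V^2$ given $W=w$ is stochastically increasing in $w$. Since $Y=W+V^2-\rho^2$, the claim follows.

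On $w>\rho^2$, the function $\{E_\theta[Y\mid W=w]-b\}/w$ thus changes sign at most once, from negative to positive. It follows that $\Psi(c)\ge\min\{\Psi(\rho),0\}=0$.

By taking limits, the inequality also holds with the event $\{W\ge c^2\}$. Finally, $r(W)=\int_0^11_{\{r(W)>y\}}dy$, and each non-empty set $\{r>y\}$ is an upper half-line. So the last expectation in (11) is non-negative, which proves statement 3. □

For $p=3$, define
$$D_k(\rho)=E^k_{1,\theta}[1/W],\qquad\gamma_k=\inf_{\rho\ge0}\frac{D_{k+2}(\rho)}{D_k(\rho)}.$$

**Theorem 3.3.** *Let $p=3$ and $k\ge1$, and let $X$ be as in (1). For every $r\in\mathcal R$, the estimator $\delta_{b,r}$ is minimax when $0<b\le2\gamma_kA_k$. In particular, it is minimax when $0<b\le C_k/E_0[1/W]$, where*
$$C_k=2\gamma_k\frac{k+1}{k+3}=\frac{2(k+1)}{k+2}\inf_{0\le\rho\le1}\Big\{1-\rho^2+\frac1{D_k(\rho)}\Big\}>0.\tag{15}$$
*No larger constant is valid throughout $\mathcal P_k$, even for $r=1$. One has $C_1=2/3$ and*
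$$C_2=\inf_{0<\rho<1}\Big\{\frac32(1-\rho^2)+\frac{\rho}{\rho+(1-\rho^2)\operatorname{artanh}\rho}\Big\}\approx0.974 .$$

**Proof.** Given $R=1$, a coordinate $Z$ of $X-\theta$ has density $\phi_k(z)\propto(1-z^2)^{k/2}$ on $(-1,1)$. For $\rho>0$,
$$D_k(\rho)=\frac1\rho\int_0^\infty\frac{\phi_k(s-\rho)-\phi_k(s+\rho)}s\,ds=\frac1\rho\,\mathrm{p.v.}\!\int\frac{\phi_k(z)}{\rho+z}\,dz.\tag{16}$$
Indeed, on a sphere of radius $v$ a coordinate is uniform on $(-v,v)$, and the first formula follows from (14). The integrand is non-negative, so the formula passes to mixtures of spheres.

For $k=1$, (16) is the Hilbert transform of the semicircle density. It gives
$$D_1(\rho)=2\quad(\rho\le1),\qquad D_1(\rho)=2\big(1-\sqrt{1-\rho^{-2}}\big)\quad(\rho\ge1).$$
For $k>1$, the product rule for beta variables gives $D_k(\rho)=E[T^{-1}D_1(\rho/\sqrt T)]$, where $T\sim\mathrm{Beta}(2,(k-1)/2)$. So $D_k$ is non-increasing for every $k\ge1$, and $D_k(0)=k+1$.

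Next, $\phi_{k+2}(z)=\frac{k+3}{k+2}(1-z^2)\phi_k(z)$. Substituting $1-z^2=(1-\rho^2)+(\rho-z)(\rho+z)$ in (16) gives
$$D_{k+2}(\rho)=\frac{k+3}{k+2}\{1+(1-\rho^2)D_k(\rho)\}.\tag{17}$$
For $\rho\ge1$ we have $D_k(\rho)=E[(\rho^2-Z^2)^{-1}]$. There $D_{k+2}/D_k$ is a constant times the mean of $1-Z^2$ under the weight $(\rho^2-Z^2)^{-1}$. This mean is non-decreasing in $\rho$, because $(\rho_1^2-z^2)/(\rho_2^2-z^2)$ decreases in $z^2$ when $\rho_1<\rho_2$. The infimum defining $\gamma_k$ may thus be restricted to $[0,1]$, and (17) gives (15). Letting $\rho\to\infty$ shows that $\gamma_k\le1$.

Take $g(x)=-2\gamma_kx/\|x\|^2$ and $h(x)=2\gamma_k^2/\|x\|^2$. Condition (a) holds since $\gamma_k\le1$, and (b) holds by the definition of $\gamma_k$ and scaling. Condition (c) and the finiteness of $E_\theta\|g\|^2$ follow from
$$u^2E^k_{u,\theta}[h]=2\gamma_k^2D_k(\rho/u).$$
By Theorem 2.1, $\delta_{b,1}$ is minimax for $0<b\le2\gamma_kA_k$. Theorem 3.2 extends this to every $r\in\mathcal R$. By (9), $2\gamma_kA_k\ge C_k/E_0[1/W]$.

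When $R=1$, (6) gives $b^*=2\gamma_k/(k+3)=C_k/E_0[1/W]$, which proves sharpness. The value of $C_1$ follows from the formula for $D_1$. The value of $C_2$ follows from (17), which also holds for $k=0$ and $\rho<1$, with $D_0(\rho)=\rho^{-1}\operatorname{artanh}\rho$. □

**Remark.** A superharmonic $h$ cannot be used when $p=3$. Under (a), the function $I(u)=\int_{\|x\|<u}h$ satisfies $I^2\le8\pi u^2I'$, by the divergence theorem and the Cauchy–Schwarz inequality. Hence $I(u)\le8\pi u$. But a non-zero, non-negative superharmonic $h$ is at least a positive multiple of $1/\|x\|$ at infinity, so $I(u)$ would grow at least like $u^2$.

**Corollary 3.1.** *Let $p\ge3$, and let the distribution of $X$ be a scale mixture of normals in $\mathcal P_0$. Then $\delta_{b,r}$ is minimax for every $r\in\mathcal R$ and $0<b\le2/E_0[1/W]$.*

**Proof.** For $p\ge4$, let $k\to\infty$ in Theorem 3.1 and use continuity of the risk in $b$. For $p=3$, Strawderman [12] proved that $\delta_{b,1}$ is minimax in this range, and Theorem 3.2 applies. □

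## 4. Examples

The first example measures the gain over (3). The second shows that the restriction on the dimension in Theorem 3.2 is necessary.

**Example 1.** Let $p\ge4$. At $\theta=0$, minimaxity of the James–Stein estimator requires $b\le2/E_0[1/W]$. So no valid bound in Theorem 2.1 can exceed (3) by a factor larger than $n/(n-2)$.

The explicit bound (4) can come arbitrarily close to this factor. Let $R=1$ with probability $\pi$, and $R=L$ otherwise. As $L\to\infty$, equation (4) gives
$$u_k^2\,E[R^{-2}]\longrightarrow\pi+(1-\pi)\frac n{n-2},$$
and this tends to $n/(n-2)$ as $\pi\to0$.

For a numerical case, take $p=6$, $k=2$, $\pi=0.1$ and $L=5$, so that $X$ is a mixture of uniform distributions on two balls. The upper bound on $b$ in [10] is about $7.35$, for concave $r$. The left side of (4) is positive at $u^2=8.7$. Theorem 3.1 therefore allows $b\le8.7$, for every $r\in\mathcal R$.

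**Example 2.** Let $p\ge5$. We construct a distribution in $\mathcal P_0$ and a constant $b$ for which $\delta_{b,1}$ is minimax but $\delta_{b,r}$ is not, where $r=1_{(1/4,\infty)}$.

Put $t=\|\theta\|^2$, $\beta=2(p-2)/p$, $K(t)=E^0_{1,\theta}[1/W]$ and
$$H(t)=E^0_{1,\theta}[Y/W]=1+(1-t)K(t)=\beta E^2_{1,\theta}[1/W].$$
Both functions are continuous, positive and non-increasing. By (13), $H(t)\le2-t$ for $t\le1$, and $tH(t)\ge1$ for $t\ge1$.

The Laplacian of $\|x\|^{-2}$ is $-2(p-4)\|x\|^{-4}<0$, so $\eta=H/K-\beta$ is positive. Taylor expansion of the sphere and ball means gives, as $t\to\infty$,
$$tK(t)\to1,\qquad t\eta(t)\to\alpha=\beta(p-4)\Big(\frac1p-\frac1{p+2}\Big)>0 .$$

For small $\varepsilon>0$, let $b=\varepsilon(\beta+7\alpha\varepsilon)$. The conditional means of $(Y-b)/W$ given $V^2=\varepsilon$ and given $V=1$ are, respectively,
$$\Phi_1(t)=K(t/\varepsilon)\{\eta(t/\varepsilon)-7\alpha\varepsilon\},\qquad\Phi_2(t)=H(t)-bK(t).$$
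Since $K<H/\beta$, we have $\Phi_2=H\{1+O(\varepsilon)\}>0$ uniformly in $t$.

For small $\varepsilon$, $\Phi_1>0$ on $[0,1/8]$. This is because $\eta(s)>7\alpha/(8s)$ for large $s$, while $\eta$ is bounded away from zero on compact sets. Uniformly on $t\ge1/8$, as $\varepsilon\to0$,
$$-\frac{\Phi_1(t)}{\alpha\varepsilon^2\Phi_2(t)}\longrightarrow G(t)=\frac{7t-1}{t^2H(t)}.$$
The function $G$ is non-positive up to $1/7$ and strictly increasing on $[1/7,2/7]$. Also $G(2/7)\ge343/48>7$, whereas $G<7$ on $[1,\infty)$. Hence there is $\zeta>0$ such that, for all small $\varepsilon$, the ratio $-\Phi_1/\Phi_2$ attains a positive maximum $m$ over $[0,\infty)$ at some $t_0\in[1/4+\zeta,1-\zeta]$.

Give $V^2$ the values $\varepsilon$ and $1$, with probabilities $1/(1+m)$ and $m/(1+m)$. Since $\Phi_1+m\Phi_2\ge0$, the estimator $\delta_{b,1}$ is minimax, and its risk difference vanishes at $t_0$. By (11), the risk difference of $\delta_{b,r}$ at $t_0$ is therefore
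$$b\,E_\theta\Big[1_{\{W\le1/4\}}\frac{Y-b}W\Big].$$
For small $\varepsilon$, the event $\{W\le1/4\}$ misses the small sphere, since $\sqrt{t_0}-\sqrt\varepsilon>1/2$. It has positive probability on the unit sphere, since $1-\sqrt{t_0}<1/2$. On that sphere $Y\ge1-t_0\ge\zeta>b$. So the risk difference is positive, and $\delta_{b,r}$ is not minimax.

## 5. Concluding remarks

The bound (3) can be enlarged for every non-constant radius, under weaker hypotheses than those of [10]. For $p\ge4$, Baranchik's original conditions on $r$ suffice for the enlarged bound. For $p=3$ and $k\ge1$ they suffice with the sharp class constants (15).

Exactness for each individual distribution is proved in two settings: the superharmonic class without Condition (c) for $p\ge4$, and the Baranchik class for $p=3,4$. We do not claim that $A_k$ is exact for each distribution. Example 2 shows that for $p\ge5$ the exact range for the Baranchik class cannot in general be read off from the James–Stein estimator.

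## Appendix

**Lemma A.1.** *Assume (a). If (b) holds for $k=0$, it holds for every $k\ge0$; this is the case when $h$ is superharmonic. If (c) holds for $k=0$, it holds for every $k\ge0$.*

**Proof.** Let $k>0$ and fix $u$ and $\theta$. Put $H(v)=E^0_{uv,\theta}[h]$ and $J(v)=E^0_{uv,\theta}[-\operatorname{div}g]$. Condition (a) gives $H\le J$ a.e., and (b) for $k=0$ gives $H(v)\le pv^{-p}\int_0^vs^{p-1}J(s)\,ds$. Hence, for almost all $v\in(0,1)$,
$$H(v)\le(1-v^2)J(v)+pv^{2-p}\int_0^vs^{p-1}J(s)\,ds .$$
Integrate against the density $cv^{p-1}(1-v^2)^{k/2-1}$ of $\sqrt B$. By Tonelli's theorem,
$$E^k_{u,\theta}[h]\le c\Big(1+\frac pk\Big)\int_0^1J(s)s^{p-1}(1-s^2)^{k/2}\,ds=E^{k+2}_{u,\theta}[-\operatorname{div}g],$$
where the normalization follows from $E[1-B]=k/n$.

If $h$ is superharmonic, its mean over a sphere is at most its mean over the ball. Together with (a), this gives (b) for $k=0$.

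For (c), put $w_0(v)=v^2E^0_{v,\theta}[h]$. Then $u^2E^k_{u,\theta}[h]=E[B^{-1}w_0(u\sqrt B)]$, which is non-decreasing when $w_0$ is. □

The case $r=1$ of the second assertion below is in [10, Lemma A.1].

**Lemma A.2.** *Let $p\ge4$ and let $r\in\mathcal R$ be Lipschitz. For every $\theta$:*

1. $(p-2)E^0_{u,\theta}[r(W)/W]\le E^2_{u,\theta}[(p-2)r(W)/W+2r'(W)]$ *for all $u>0$;*
2. $u^2E^0_{u,\theta}[r(W)/W]$ *is non-decreasing in $u$.*

**Proof.** Write $E$ for $E^0_{u,\theta}$, and put $d=u^2-\rho^2$, so that $Y=W+d$. For every real $z$,
$$r(W)(W-z)\ge r(z_+)(W-z).\tag{18}$$

By (6) and (12), assertion 1 is equivalent to $E[r(W)(W-z)/W]\ge0$, where $z=2(p-2)u^2/p-d$. It holds for $r=1$ because $\|x\|^{-2}$ is superharmonic. It then holds for every $r$ by (18).

Assertion 2 is immediate when $\rho=0$, so let $\rho>0$. With $W=\|\theta+u\omega\|^2$ we have $u\,\partial W/\partial u=W+d$. For $u\ne\rho$, this gives
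$$\frac1u\,\frac{d}{du}\Big\{u^2E\Big[\frac{r(W)}W\Big]\Big\}=E\Big[r(W)\frac{W-d}{W^2}\Big]+E\Big[r'(W)\frac{W+d}W\Big].\tag{19}$$

Suppose that $d>0$. The second term of (19) is non-negative. For $r=1$ the first term is non-negative, because $u^2E[1/W]=K_0(1,\rho/u)$ is non-decreasing in $u$. By (18), the first term is non-negative for every $r$.

Suppose that $d=-e<0$. Since $e\le u^2+\rho^2$, the density $q$ in (14), extended by zero, is non-decreasing on $(0,e]$. The negative part of the second term of (19) is therefore at most
$$
\begin{aligned}
\int_0^er'(w)\Big(\frac ew-1\Big)q(w)\,dw&\le\int_0^er'(w)\int_w^e\frac e{s^2}\,q(s)\,ds\,dw\\
&\le\int_0^e\frac{e\,r(s)}{s^2}\,q(s)\,ds\le E\Big[r(W)\frac{W+e}{W^2}\Big].
\end{aligned}
$$
The last expression is the first term of (19), so (19) is again non-negative.

It remains to check continuity at $u=\rho$. We have $W\ge2u\rho(1+\xi)$, where $\xi=\omega'\theta/\rho$ has density proportional to $(1-\xi^2)^{(p-3)/2}$. Since $p\ge4$, the variable $(1+\xi)^{-1}$ is integrable, and dominated convergence applies. □

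**Lemma A.3.** *Let $p\in\{3,4\}$ and $0<c\le\rho$. There is a measure $\lambda\ge0$, depending only on $p$, $c$ and $\rho$, such that*
$$K_c(v,\rho)=\int K_0(v,\ell)\,\lambda(d\ell)\qquad\text{for all }v>0 .$$

**Proof.** Let $p=4$. The normalizing constant in (14) is $1/(2\pi v^2\rho^2)$. Let $S(c)$ be the area of the intersection of two planar discs of radii $v$ and $\rho$ whose centers are at distance $c$. Then $-S'(c)$ is the length of their common chord. By Heron's formula, this length is
$$c^{-1}\{4v^2\rho^2-(c^2-v^2-\rho^2)^2\}_+^{1/2}.$$
Also $\partial K_c/\partial c=-2q(c^2)/c$, and both $S$ and $K_c$ vanish for large $c$. Hence $K_c(v,\rho)=S(c)/(\pi v^2\rho^2)$.

Since $c\le\rho$, the center of the first disc lies in the second disc. Let $\ell(\alpha)$ be the radial function of the second disc about that point; it does not depend on $v$. In polar coordinates, $S(c)=\frac12\int_0^{2\pi}\min\{v,\ell(\alpha)\}^2d\alpha$. By the equality case of (13),
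$$K_c(v,\rho)=\frac1{2\pi\rho^2}\int_0^{2\pi}\ell(\alpha)^2K_0(v,\ell(\alpha))\,d\alpha ,$$
as required.

Let $p=3$. By scaling we may take $c=1\le\rho$. With $L(s)=\log\max(|s|,1)$, formula (14) gives
$$K_1(v,\rho)=\frac{L(v+\rho)-L(v-\rho)}{2v\rho},\qquad K_0(v,\ell)=\frac1{2v\ell}\log\Big|\frac{v+\ell}{v-\ell}\Big| .$$
For real $s$, Jensen's formula gives $L(s)=\pi^{-1}\int_0^\pi\log|s-e^{i\alpha}|\,d\alpha$. Poisson's formula for the upper half-plane gives
$$\log|s-e^{i\alpha}|=\frac1\pi\int_{\mathbb R}\frac{\sin\alpha\,\log|s-y|}{y^2-2y\cos\alpha+1}\,dy.$$
Integrating over $\alpha$, we obtain
$$L(s)=\int_{\mathbb R}\log|s-y|\,\kappa(y)\,dy,\qquad\kappa(y)=\frac1{\pi^2y}\log\Big|\frac{y+1}{y-1}\Big| .$$
Since $\kappa$ is even, the required identity holds with
$$\lambda(d\ell)=\frac\ell\rho\,\{\kappa(\ell-\rho)-\kappa(\ell+\rho)\}\,d\ell,\qquad\ell>0 .$$

It remains to show that $\lambda\ge0$. The function $\kappa$ decreases on $(1,\infty)$, which settles the case $|\ell-\rho|>1$. If $|\ell-\rho|=1-z$ with $0<z<1$, then $\ell+\rho\ge2\rho-(1-z)\ge1+z$. So it suffices to prove that $\kappa(1-z)\ge\kappa(1+z)$. We have
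$$\pi^2(1-z^2)\{\kappa(1-z)-\kappa(1+z)\}=z\log\frac{4-z^2}{z^2}-\log\frac{2+z}{2-z}.$$
The first term is at least $z\log3$. The function $\log\{(2+z)/(2-z)\}$ is convex on $[0,1]$, with values $0$ and $\log3$ at the endpoints, so it is at most $z\log3$. □
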